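# Achievable Angles Between Two Compressed Vectors Beyond the Order of the Restricted Isometry Property: A Hyperbolicity Cone Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*- Let $\Phi$ satisfy the restricted isometry property (RIP) of order $K$ with constant $\delta$, and let $\angle(u,v)=\theta$. The range of $\alpha=\angle(\Phi u,\Phi v)$ is known when the joint support of $u$ and $v$ has at most $K$ elements. This paper removes that assumption. For every joint support size $N\ge K$ and $1/(N-1)\le\delta<K/(2N-K)$, the achievable angles are exactly those with

$$\frac{\cos\theta-\Delta_0}{1-\Delta_0\cos\theta}\le\cos\alpha\le\frac{\cos\theta+\Delta_0}{1+\Delta_0\cos\theta},\qquad \Delta_0=\frac{N\delta}{K-(N-K)\delta}.$$

For larger $\delta$ every angle is achievable. For smaller $\delta$ the optimal constant is determined within a factor $\sqrt{K/(K-1)}$. The achievable angles of each individual pair $\{u,v\}$ are also characterized, up to a change of two in the RIP order, by a condition on the plane spanned by the pair. In interference cancellation, projecting out $t$ columns is shown to preserve the constant $\delta$ up to order $K-2\delta t/(1+\delta)$, rather than $K-t$, and this order is optimal.

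*Index Terms:* Compressive sensing; restricted isometry property (RIP); restricted isometry constant (RIC); Wielandt inequality; hyperbolicity cone; interference cancellation.

## I. INTRODUCTION

In compressive sensing (CS), a signal $x\in\mathbb R^p$ is observed through $\Phi x$, where $\Phi\in\mathbb R^{m\times p}$. The matrix $\Phi$ satisfies the RIP of order $K$ with restricted isometry constant (RIC) $\delta\in(0,1)$, written RIP$(K,\delta)$, if [1]

$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{for all $K$-sparse }x. \tag{1.1}$$

This condition controls lengths. Problems such as interference cancellation [3] and robustness to lost measurements [4] also call for control of angles.

Let $u,v$ have supports $T_u,T_v$ and angle $\theta\in(0,\pi)$, and let $\alpha=\angle(\Phi u,\Phi v)$. Assuming $|T_u\cup T_v|\le K$, Chang and Wu [2] derived closed-form bounds on $\alpha$ by applying (1.1) to $u$, $v$ and $u\pm v$. For $\theta=\pi/2$ they obtained $|\cos\alpha|\le\delta/\sqrt{1-\delta^2}$, which they later improved to $|\cos\alpha|\le\delta$ [5].

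The optimal bound under their support assumption is the generalized Wielandt inequality [6], [7]. For $0\le\Delta<1$, define

$$\mathcal I(\theta,\Delta)=\left[\cos^{-1}\frac{\cos\theta+\Delta}{1+\Delta\cos\theta},\ \cos^{-1}\frac{\cos\theta-\Delta}{1-\Delta\cos\theta}\right]. \tag{1.2}$$

Equivalently, $\alpha\in\mathcal I(\theta,\Delta)$ means $\kappa^{-1}\le\tan(\alpha/2)/\tan(\theta/2)\le\kappa$, where $\kappa^2=(1+\Delta)/(1-\Delta)$.

***Proposition 1.1 ([7, Theorem 2.4]):*** Suppose $\lambda_-\|x\|_2^2\le\|\Phi x\|_2^2\le\lambda_+\|x\|_2^2$ on $\mathrm{span}\{u,v\}$, with $\lambda_->0$. Then $\alpha\in\mathcal I\big(\theta,\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\big)$. □

Thus $\alpha\in\mathcal I(\theta,\delta)$ when $|T_u\cup T_v|\le K$. That assumption, however, already fails for most pairs of $K$-sparse vectors. The available remedy is to raise the order with the inequality $\delta_{rK}\le(2r-1)\delta_K$ of Cai and Zhang [8], where $\delta_k$ is the least RIC of order $k$. This gives $\mathcal I(\theta,(2r-1)\delta)$. Each of the two steps is sharp, but their combination is not, because a matrix cannot attain the extreme expansion and the extreme contraction at once.

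This paper studies the achievable angles themselves. Let $\mathcal A_K(u,v)$ be the set of values of $\alpha$ over all RIP$(K,\delta)$ matrices with $\Phi u,\Phi v\ne0$ and any number of rows. Let $\mathcal A_{K,N}(\theta)$ be the union of these sets over all pairs with angle $\theta$ and $|T_u\cup T_v|\le N$. The contributions are the following.

1. For all $N\ge K\ge2$ and $\delta\ge1/(N-1)$, we determine $\mathcal A_{K,N}(\theta)$ exactly (Theorem 3.1). With $r=N/K$, the constant $(2r-1)\delta$ is replaced by the optimal one, $r\delta/(1-(r-1)\delta)$. For smaller $\delta$ we give bounds that agree within a factor $\sqrt{K/(K-1)}$, and the exact answer when $N=K+1$ is even (Theorem 3.2).

2. For a prescribed pair $\{u,v\}$, we reduce the RIP constraints to a two-sided inequality on $\mathrm{span}\{u,v\}$ (Theorem 4.2). Up to a change of two in the order, this inequality is always necessary, and it is sufficient whenever RIP forces injectivity on the joint support. It comes with a closed-form bound that needs no sparsity (Theorem 4.3).

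3. We find the optimal RIC of the projected matrix $P\Phi$ of [2]–[5] for all signal and interference sizes, including interference with more than $K$ nonzero entries (Theorem 6.1).

Section II sets up the formulation. Sections III and IV treat $\mathcal A_{K,N}(\theta)$ and $\mathcal A_K(u,v)$, respectively. Section V compares the results with earlier work, Section VI gives applications, and Section VII concludes. The proofs are collected in the appendix.

## II. PROPOSED HYPERBOLICITY CONE BASED FORMULATION

Section II-A restates the problem in terms of Gram matrices, and Section II-B locates their two extreme eigenvalues jointly. Throughout, $2\le K\le N\le p$, and

$$a=1-\delta,\quad b=1+\delta,\quad \gamma=\frac{2\delta}{1+\delta},\quad r=\frac NK,\quad R=\frac{N(N-1)}{K(K-1)}. \tag{2.1}$$

The conditions $\delta<1/(2r-1)$ and $\gamma N<K$ are equivalent. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the standard basis vectors, and $E_k$ for the $k$th elementary symmetric polynomial. A symmetric matrix $A$ is *$k$-locally positive semidefinite* ($k$-locally PSD) if $z^TAz\ge0$ for all $k$-sparse $z$.

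*A. Problem Formulation via Gram Matrices*

Let $\mathcal G_k^n$ be the set of symmetric $n\times n$ matrices $G$ for which $G-aI$ and $bI-G$ are $k$-locally PSD. This set is convex, contains $I$, and is compact for $k\ge2$. The Gram matrix of any $n$ columns of an RIP$(k,\delta)$ matrix lies in $\mathcal G_k^n$.

Conversely, let $G\in\mathcal G_k^n$ be PSD, and let $\Psi$ be any RIP$(k,\delta)$ matrix with $p-n$ columns. Then

$$\Phi=\mathrm{diag}(G^{1/2},\Psi) \tag{2.2}$$

satisfies RIP$(k,\delta)$. With a random $\Psi$ [9, Ch. 9], all the extremal matrices below can therefore be given $n+O(\delta^{-2}k\log(ep/k))$ rows. For large $p$, requiring $m\ll p$ does not change the results.

*B. Joint Characterization of the Extreme Eigenvalues*

For $n\ge K$, define

$$\Gamma_K^n=\{\lambda\in\mathbb R^n: E_1(\lambda)\ge0,\dots,E_K(\lambda)\ge0\}. \tag{2.3}$$

***Proposition 2.1 ([10, Observation 1 and Lemma 2], [11]):*** The set $\Gamma_K^n$ is a permutation-invariant convex cone. It contains the vector of eigenvalues of every $K$-locally PSD $n\times n$ matrix. □

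We apply this fact to $G-aI$ and $bI-G$ together. It confines the extreme eigenvalues of $G$ to a family of elliptic arcs in the plane.

***Theorem 2.2:*** Let $N>K$, and let $G\in\mathcal G_K^N$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. There exist $c,h,\sigma$ with $a\le c-h\le c+h\le b$ and $|\sigma|\le1$ such that

$$\frac{\lambda_1+\lambda_N}2=c-(r-1)\sigma h,\qquad \frac{\lambda_1-\lambda_N}2=h\sqrt{r^2\sigma^2+R(1-\sigma^2)}. \tag{2.4}$$

*[Proof]:* See Appendix. □

## III. DERIVATION OF $\alpha_{\max}$ AND $\alpha_{\min}$

By Proposition 1.1, we must maximize $(\lambda_1-\lambda_N)/(\lambda_1+\lambda_N)$ along the arcs (2.4). The maximum lies at an end point if $\delta\ge1/(N-1)$, and in the interior otherwise.

*A. Case I: $\delta\ge1/(N-1)$*

The end point is attained by an explicit matrix. This gives the main result.

***Theorem 3.1:*** Let $0<\theta<\pi$. The following results hold.

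(1) If $1/(N-1)\le\delta<K/(2N-K)$, then $\mathcal A_{K,N}(\theta)=[\alpha_{\min},\alpha_{\max}]$, where

$$\cos\alpha_{\min}=\frac{\cos\theta+\Delta_0}{1+\Delta_0\cos\theta},\qquad \cos\alpha_{\max}=\frac{\cos\theta-\Delta_0}{1-\Delta_0\cos\theta},\qquad \Delta_0=\frac{N\delta}{K-(N-K)\delta}. \tag{3.1}$$

(2) If $\delta\ge K/(2N-K)$, then $\mathcal A_{K,N}(\theta)=[0,\pi]$.

*[Proof]:* See Appendix. □

Case I is automatic under substantial compression. By Proposition 1.1, the normalized columns of $\Phi$ have coherence at most $\delta$. The Welch bound [12] then gives $\delta^2\ge(p-m)/(m(p-1))$. Hence $\delta\ge1/(N-1)$ whenever $2m\le\min\{p,(N-1)^2\}$.

*B. Case II: $\delta<1/(N-1)$*

***Theorem 3.2:*** Let $0<\theta<\pi$ and $\delta<1/(N-1)$, and put

$$\Delta_1=\delta\sqrt{\frac{R}{1-(r-1)(N-1)\delta^2}}. \tag{3.2}$$

Then $\Delta_1<1$, $\ \Delta_0\le\Delta_1\le\sqrt{K/(K-1)}\,\Delta_0$, and

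$$\mathcal I(\theta,\Delta_0)\subseteq\mathcal A_{K,N}(\theta)\subseteq\mathcal I(\theta,\Delta_1). \tag{3.3}$$

If $N=K+1$ is even, then $\mathcal A_{K,N}(\theta)=\mathcal I(\theta,\Delta_1)$ and $\Delta_1>\Delta_0$.

*[Proof]:* See Appendix. □

The last assertion shows that the threshold $1/(N-1)$ in Theorem 3.1 cannot be lowered in general.

## IV. ACHIEVABLE ANGLES OF A PRESCRIBED PAIR

Section III uses only the size of the joint support. To use the entries of $u$ and $v$ as well, we need the $k$-support norm [13], in the variational form of [14]:

$$\|x\|_{(k)}^2=\inf_{\omega\in\Omega_k}\sum_j\frac{x_j^2}{\omega_j},\qquad \Omega_k=\Big\{\omega:\ 0<\omega_j\le1,\ \sum_j\omega_j\le k\Big\}. \tag{4.1}$$

This norm is monotone in each $|x_j|$, is unaffected by zero coordinates, and equals $\|x\|_2$ on $k$-sparse vectors.

*A. A Criterion in the Plane*

For $d\in[a,b]^p$, which plays the role of the vector of squared column norms, define

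$$L_{d,k}(x)=\sum_jd_jx_j^2-\Big\|\big(\sqrt{d_j-a}\;x_j\big)_j\Big\|_{(k)}^2,\qquad U_{d,k}(x)=\sum_jd_jx_j^2+\Big\|\big(\sqrt{b-d_j}\;x_j\big)_j\Big\|_{(k)}^2. \tag{4.2}$$

***Lemma 4.1:*** Let $K\ge3$, let $\Phi$ satisfy RIP$(K,\delta)$, and put $d_j=\|\Phi e_j\|_2^2$. Then $L_{d,K-2}(x)\le\|\Phi x\|_2^2\le U_{d,K-2}(x)$ for all $x\in\mathbb R^p$.

*[Proof]:* See Appendix. □

Let $V=\mathrm{span}\{u,v\}$. Consider the linear maps $M:V\to\mathbb R^2$ with $Mu,Mv\ne0$ such that, for some $d\in[a,b]^p$,

$$L_{d,k}(x)\le\|Mx\|_2^2\le U_{d,k}(x)\quad\text{for all }x\in V. \tag{4.3}$$

Let $\mathcal B_k(u,v)$ be the set of the resulting angles $\angle(Mu,Mv)$. Condition (4.3) is jointly convex in $d$ and the $2\times2$ Gram matrix of $Mu,Mv$, and it involves only vectors in $V$. It nevertheless captures nearly everything that RIP implies about the angle.

***Theorem 4.2:*** Let $u,v\in\mathbb R^p$ be linearly independent, and let $n=|T_u\cup T_v|$.

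(1) If $K\ge3$, then $\mathcal A_K(u,v)\subseteq\mathcal B_{K-2}(u,v)$.

(2) If $k\ge2$ is an integer and $\gamma n<k$, then $\mathcal B_k(u,v)\subseteq\mathcal A_k(u,v)$.

In particular, if $K\ge4$ and $\gamma n<K-2$, then

$$\mathcal B_K(u,v)\subseteq\mathcal A_K(u,v)\subseteq\mathcal B_{K-2}(u,v)\subseteq\mathcal A_{K-2}(u,v). \tag{4.4}$$

*[Proof]:* See Appendix. □

*B. A Closed-Form Bound Without Sparsity*

For $K\ge3$, the ratio $N/K$ can be replaced by

$$\rho=\inf_{\omega\in\Omega_{K-2}}\ \max_{x\in V,\ \|x\|_2=1}\ \sum_j\frac{x_j^2}{\omega_j}. \tag{4.5}$$

***Theorem 4.3:*** Let $K\ge3$, and let $u,v\in\mathbb R^p$ have angle $\theta\in(0,\pi)$. If $\gamma\rho<1$, then

$$\mathcal A_K(u,v)\subseteq\mathcal I\Big(\theta,\ \frac{\rho\delta}{1-(\rho-1)\delta}\Big). \tag{4.6}$$

*[Proof]:* See Appendix. □

If $|T_u\cup T_v|\le N$, constant weights give $\rho\le N/(K-2)$. By Theorem 3.1, $\rho$ therefore cannot be replaced in (4.6) by a fixed multiple smaller than $(1-2/K)\rho$ for general $N$ and $\delta$.

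For compressible vectors, let $\pi_j$ be the length of the projection of $e_j$ onto $V$, so that $|x_j|\le\pi_j$ for unit $x\in V$. The weights $\omega_j=\pi_j/(\pi_j+\tau)$ with $\tau=\sum_j\pi_j/(K-2)$ give $\rho\le1+(\sum_j\pi_j)^2/(K-2)$, whatever the size of the supports.

## V. DISCUSSIONS

*A. Connection to Previous Works*

For $N=K$ we have $\Delta_0=\Delta_1=\delta$, which is the known sharp form of the bounds in [2]. To our knowledge, the results for $N>K$ are new. In that range $\Delta_0<(2r-1)\delta$ whenever $(2r-1)\delta<1$, so Theorem 3.1 strictly improves the bound obtained from [7] and [8]. The ratio of the two constants tends to $1/2$ as $r\to\infty$ and $r\delta\to0$. The table gives examples with $K=100$.

| $N$ | $\delta$ | Constant from [7], [8] | Exact constant $\Delta_0$ |
|---|---|---|---|
| 200 | 0.10 | 0.300 | 0.222 |
| 500 | 0.02 | 0.180 | 0.109 |
| 1000 | 0.01 | 0.190 | 0.110 |

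For matrices with unit-norm columns, Koiran and Zouzias [15] proved $\delta_N\le\delta_K(N-1)/(K-1)$. As in [2], no normalization is assumed here.

Several ingredients of the proofs come from earlier work.

- Blekherman, Dey, Shu and Sun [10] used $\Gamma_K^n$, and the averaging of eigenvalues within it, to bound the least eigenvalue of a locally PSD matrix. Theorem 2.2 keeps two eigenvalues and two cone constraints. Its consequence $\lambda_1-\lambda_N\le2\delta\sqrt R$ corresponds to Sz.-Nagy's inequality for the spans of a real-rooted polynomial and its derivatives [16].
- The rank-one extremal matrices are of the type used for recovery counterexamples in [8], [17].
- The closest predecessor of Lemma 4.1 is Oliveira's transfer principle [18]. It has the error term $\|y\|_1^2/(K-1)$ where Lemma 4.1 has $\|y\|_{(K-2)}^2-\|y\|_2^2$, with $y_j=\sqrt{d_j-a}\,x_j$. The latter form is what permits the converse in Theorem 4.2.
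- Lemma A.1 below is a variant of the sparse decomposition arguments of [8], [19], proved by pipage rounding [20].

*B. Special Case $N=2K$*

Theorem 3.1 immediately gives the following bound for two arbitrary $K$-sparse vectors.

***Corollary 5.1:*** Let $p\ge2K$ and $1/(2K-1)\le\delta<1/3$. If $\Phi$ satisfies RIP$(K,\delta)$ and $u,v$ are $K$-sparse, then

$$|\cos\alpha|\le\frac{(1-\delta)|\cos\theta|+2\delta}{1-\delta+2\delta|\cos\theta|}. \tag{5.1}$$

□

For even $K$ and disjoint supports, (5.1) also follows from the known bound $|\langle\Phi u,\Phi v\rangle|\le2\delta\|u\|_2\|v\|_2$ [21]. The corollary allows any overlap, any angle, and either parity.

## VI. APPLICATIONS

Let $T_I$ be an index set of size $t$, and let $P$ project orthogonally onto the orthogonal complement of the span of the columns of $\Phi$ indexed by $T_I$. The RIC of $P\Phi$ on $s$-sparse vectors supported off $T_I$ has been bounded successively by $\delta/(1-\delta)$ [3], [4], by $\delta+\delta^2/(1+\delta)$ [2], by $\delta+\delta^2(1-\delta)$ [5], and by $\delta$ [22]. All these bounds assume $s+t\le K$. The next theorem covers every $s$ and $t$.

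***Theorem 6.1:*** Let $s,t\ge1$ and $s+t\le p$. Suppose $\gamma(s+t)<K$. For every RIP$(K,\delta)$ matrix $\Phi$ and every $s$-sparse $x$ supported off $T_I$,

$$(1-\bar\delta)\|x\|_2^2\le\|P\Phi x\|_2^2\le(1+\bar\delta)\|x\|_2^2,\qquad \bar\delta=\delta\max\Big\{1,\ \frac{2s}{K-\gamma t}-1\Big\}. \tag{6.1}$$

No smaller constant is valid. If instead $\gamma(s+t)\ge K$, then $P\Phi x=0$ for some such $\Phi$ and $x\ne0$.

*[Proof]:* See Appendix. □

*A. Compressed-Domain Interference Cancellation*

Applying $P$ removes any interference supported on $T_I$ [3]. By (6.1), the constant $\delta$ is guaranteed to survive exactly when

$$s\le K-\frac{2\delta}{1+\delta}\,t. \tag{6.2}$$

For example, take $K=100$ and $\delta=0.1$. Cancelling 55 interferers leaves order 90, whereas the earlier results give 45. Cancelling 220 interferers leaves order 60, and the earlier results do not apply.

*B. Democracy of Random Sensing Matrices*

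The argument in [4] starts from the RIP of the augmented matrix $[\,I\ \ \tilde\Phi\,]$, with $\tilde\Phi$ random. Projecting out $t$ columns of $I$ deletes the corresponding rows of $\tilde\Phi$. Suppose the augmented matrix satisfies RIP$(K,\delta)$. By Theorem 6.1, $\tilde\Phi$ then satisfies RIP$(s,\delta)$ after the loss of any $t\le(K-s)(1+\delta)/(2\delta)$ rows. From the same hypothesis, the earlier argument allows $K-s$ rows.

## VII. CONCLUSIONS

RIP of order $K$ constrains angles well beyond $K$ coordinates. For $\delta\ge1/(N-1)$ we have found the exact range of angles between compressed vectors of joint support size $N$. We have also given a near-exact criterion for each individual pair, and the optimal RIC after projection. Two gaps remain. For $\delta<1/(N-1)$ the optimal constant is in general known only within the factor $\sqrt{K/(K-1)}$, and we do not know whether the loss of two orders in (4.4) can be reduced.

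## APPENDIX: SUPPORTING TECHNICAL PROOFS

We begin with two lemmas that are needed for Sections IV and VI.

***Lemma A.1:*** Let $k\ge2$ be an integer, $G\in\mathcal G_k^n$ and $\omega\in\Omega_k$. For all $x\in\mathbb R^n$,

$$\sum_j\Big(b-\frac{2\delta}{\omega_j}\Big)x_j^2\le x^TGx\le\sum_j\Big(a+\frac{2\delta}{\omega_j}\Big)x_j^2. \tag{A.1}$$

*[Proof]:* Since $2I-G\in\mathcal G_k^n$, it suffices to prove the left inequality. Put $H=(bI-G)/(2\delta)$, so that $0\le z^THz\le\|z\|_2^2$ for $k$-sparse $z$. We must show $x^THx\le\sum_jx_j^2/\omega_j$. This is clear if $x$ is $k$-sparse.

Otherwise, change coordinate signs so that $x\ge0$, and choose $\tau>0$ with $\sum_j\min\{1,x_j/\tau\}=k$. Let $J=\{j:x_j\ge\tau\}$.

Start from $z=x$, and suppose two entries $z_i,z_j$ lie in $(0,\tau)$. The form $z^THz$ is convex along the 2-sparse direction $e_i-e_j$. We can thus move along this line until one of the two entries reaches $0$ or $\tau$, ending at a value of the form that is no smaller. The move preserves $\sum_j\min\{1,z_j/\tau\}=k$. Since $k$ is an integer, repeating it leaves no entry in $(0,\tau)$. The final $z$ is $k$-sparse, so

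$$x^THx\le\|z\|_2^2=\sum_{j\in J}x_j^2+(k-|J|)\tau^2.$$

Finally, $x_j^2/\omega_j+\tau^2\omega_j$ is at least $x_j^2+\tau^2$ for $j\in J$, and at least $2\tau x_j$ for $j\notin J$. Sum these bounds and use $\sum_{j\notin J}x_j=(k-|J|)\tau$ and $\sum_j\omega_j\le k$. The result is $\|z\|_2^2\le\sum_jx_j^2/\omega_j$. □

***Lemma A.2:*** Let $n\ge K\ge3$, and let $A_1,A_2$ be $K$-locally PSD $n\times n$ matrices. Put $D_j=(A_1+A_2)_{jj}$. Let $W=\mathrm{diag}(W_j)$ with $W_j>0$, and suppose

$$\sum_j\frac{D_j}{D_j+W_j}\le K-2.$$

Then there exist $s_1,s_2\ge0$ with $s_1+s_2\le1$ such that $A_1+s_1W$ and $A_2+s_2W$ are PSD.

*[Proof]:* The matrices $B_i=W^{-1/2}A_iW^{-1/2}$ are $K$-locally PSD. Let $s_i=\max\{0,-\lambda_{\min}(B_i)\}$, and let $z_i$ be a unit eigenvector for $\lambda_{\min}(B_i)$. Then $A_i+s_iW$ is PSD. Suppose, for a contradiction, that $s=s_1+s_2>1$.

Put $C_i=B_i+s_iz_iz_i^T$. The spectrum of $C_i$ with $-s_i$ appended is a permutation of the spectrum of $B_i$ with $0$ appended. It therefore lies in $\Gamma_K^{n+1}$. By Schur's theorem, the diagonal of $C_i$ is a convex combination of permutations of its spectrum. Hence $(\mathrm{diag}\,C_i,-s_i)\in\Gamma_K^{n+1}$. Adding these two vectors and dividing by $s$ gives $(\ell,-1)\in\Gamma_K^{n+1}$, where

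$$\ell_j=\frac{D_j}{sW_j}+\frac{s_1z_{1j}^2+s_2z_{2j}^2}{s}\ge0.$$

The second terms sum to 1, and $y\mapsto y/(1+y)$ is 1-Lipschitz on $[0,\infty)$. Since $s>1$ and $K-2>0$,

$$\sum_j\frac{\ell_j}{1+\ell_j}\le\sum_j\frac{D_j}{D_j+sW_j}+1<K-1. \tag{A.2}$$

The cone contains all nonnegative vectors. We may therefore increase the $\ell_j$ slightly so that all are positive, keeping both (A.2) and $(\ell,-1)\in\Gamma_K^{n+1}$.

Let $X$ count the successes in independent trials with probabilities $\ell_j/(1+\ell_j)$. Then $\Pr(X=k)$ is proportional to $E_k(\ell)$, a positive sequence that is log-concave by Newton's inequalities. Since $E_K(\ell)-E_{K-1}(\ell)=E_K(\ell,-1)\ge0$, the variable $X$ has a mode that is at least $K$. Darroch's theorem [23] states that every mode of such a count is within 1 of its mean. Thus $\mathbb EX\ge K-1$, contradicting (A.2). □

*A. Proof of Theorem 2.2*

Note that $N\ge3$. Let $\mu$ be the mean of $\lambda_2,\dots,\lambda_{N-1}$, and put $\xi=\lambda_1-\mu\ge0$ and $\eta=\mu-\lambda_N\ge0$. By Proposition 2.1, $\lambda-a\mathbf 1$ and $b\mathbf 1-\lambda$ lie in $\Gamma_K^N$. Averaging over permutations of the middle entries shows that the same holds for

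$$\lambda^*=(\mu+\xi,\mu,\dots,\mu,\mu-\eta).$$

We use the identity

$$E_K(y+z\mathbf 1)=\sum_{k=0}^K\binom{N-k}{K-k}E_k(y)\,z^{K-k}, \tag{A.3}$$

whose right side is positive for $y\in\Gamma_K^N$ and $z>0$. Taking $y=b\mathbf 1-\lambda^*$ and $y=\lambda^*-a\mathbf 1$ shows that $t\mapsto E_K(t\mathbf 1-\lambda^*)$ has no real root outside $[a,b]$.

With $z=t-\mu$ and $y=(-\xi,0,\dots,0,\eta)$, the same identity gives

$$E_K(t\mathbf 1-\lambda^*)=\binom NKz^{K-2}\Big(z^2-\frac{\xi-\eta}{r}\,z-\frac{\xi\eta}{R}\Big).$$

The quadratic factor has real roots $z_-\le0\le z_+$, so $a\le\mu+z_-\le\mu\le\mu+z_+\le b$. Write $\mu+z_\pm=c\pm h$ and $\mu=c+\sigma h$, with $|\sigma|\le1$. The sum and product of the roots yield

$$\xi-\eta=-2r\sigma h,\qquad \xi\eta=Rh^2(1-\sigma^2).$$

Substituting into $\lambda_1+\lambda_N=2\mu+\xi-\eta$ and $(\lambda_1-\lambda_N)^2=(\xi-\eta)^2+4\xi\eta$ proves (2.4). □

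*B. Proof of Theorems 3.1 and 3.2*

*Outer bounds.* For $N=K$ these are Proposition 1.1. Let $N>K$ and $\delta<1/(2r-1)$. This range includes Case II, because $2r-1\le N-1$.

Apply Theorem 2.2 to the Gram matrix of $N$ columns whose indices contain $T_u\cup T_v$. Since $h/c\le\delta$ and $(r-1)\delta<1$, we have $\lambda_1+\lambda_N>0$. Using $R-r^2=R(r-1)/(N-1)$ and monotonicity in $h/c$, we obtain

$$\frac{\lambda_1-\lambda_N}{\lambda_1+\lambda_N}\le F(\sigma):=\frac{\delta\sqrt R\,\sqrt{1-(r-1)\sigma^2/(N-1)}}{1-(r-1)\delta\sigma}. \tag{A.4}$$

On $[-1,1]$,

$$\frac{F'(\sigma)}{F(\sigma)}=\frac{(r-1)\big(\delta-\sigma/(N-1)\big)}{\big(1-(r-1)\delta\sigma\big)\big(1-(r-1)\sigma^2/(N-1)\big)}.$$

Hence $F$ has the unique maximizer $\sigma^*=\min\{1,(N-1)\delta\}$.

In Case I the maximum is $F(1)=\Delta_0<1$. In Case II it is $\Delta_1>F(1)=\Delta_0$. Expression (3.2) increases with $\delta$ and equals $1/(K-1)$ at $\delta=1/(N-1)$, so $\Delta_1<1$. Also, (A.4) gives $\Delta_1\le(\sqrt R/r)\Delta_0\le\sqrt{K/(K-1)}\,\Delta_0$. In both cases the maximum is below 1, so $\lambda_N>0$, and Proposition 1.1 yields the outer bounds.

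*A common construction.* Let $G\in\mathcal G_K^N$ be PSD, with orthonormal eigenvectors $f,g$ and corresponding eigenvalues $\lambda_f,\lambda_g$. The vectors

$$u,v=\cos(\theta/2)\,f\pm\sin(\theta/2)\,g$$

have angle $\theta$. For $0\le\tau\le1$, realize $G_\tau=(1-\tau)I+\tau G$ by (2.2). Then

$$\tan\frac\alpha2=\sqrt{\frac{1-\tau+\tau\lambda_g}{1-\tau+\tau\lambda_f}}\ \tan\frac\theta2. \tag{A.5}$$

If $G$ is positive definite, varying $\tau$ and exchanging $f$ and $g$ produces all of $\mathcal I\big(\theta,|\lambda_f-\lambda_g|/(\lambda_f+\lambda_g)\big)$.

*Attainment of $\Delta_0$.* For $\delta<1/(2r-1)$, take

$$G=bI-\frac{2\delta}{K}\mathbf 1\mathbf 1^T. \tag{A.6}$$

Its $K\times K$ principal submatrices have eigenvalues $a$ and $b$. Its own eigenvalues are $b$ and $b-2r\delta>0$. The construction gives $\mathcal I(\theta,\Delta_0)$.

*The range $\delta\ge1/(2r-1)$.* Take $G=b(I-\mathbf 1\mathbf 1^T/N)$. Its $K\times K$ principal submatrices have eigenvalues $b$ and $b(1-1/r)\ge a$. Its own eigenvalues are $b$ and $0$. The values $\tau<1$ in (A.5) give every angle in $(0,\pi)$. At $\tau=1$ we get $\Phi u=\pm\Phi v\ne0$, which gives $0$ and $\pi$.

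*Attainment of $\Delta_1$ for even $N=K+1$.* Put $\mu=1+\sigma^*\delta$, and choose $\xi,\eta\ge0$ with $\xi-\eta=-2r\sigma^*\delta$ and $\xi\eta=R\delta^2(1-\sigma^{*2})$. Let $f=\mathbf 1/\sqrt N$, and let $g$ have $N/2$ entries equal to each of $\pm1/\sqrt N$. Set

$$G=\mu I+\xi ff^T-\eta gg^T.$$

Deleting any one coordinate leaves vectors $f',g'$ of squared norm $1/r$, with $|\langle f',g'\rangle|=1/N$. On their span, the two eigenvalues of $\xi f'f'^T-\eta g'g'^T$ have sum $(\xi-\eta)/r$ and product $-\xi\eta(K^2-1)/N^2=-\xi\eta/R$. They are therefore $(\pm1-\sigma^*)\delta$.

Every $K\times K$ principal submatrix of $G$ thus has eigenvalues $a$, $b$ and $\mu$, so $G\in\mathcal G_K^N$. The extreme eigenvalues of $G$ satisfy (2.4) with $(c,h,\sigma)=(1,\delta,\sigma^*)$. Equality holds in (A.4), $G$ is positive definite, and the construction gives $\mathcal I(\theta,\Delta_1)$. □

*C. Proof of Lemma 4.1*

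Let $G=\Phi^T\Phi$, $\omega\in\Omega_{K-2}$ and $\varepsilon>0$. Apply Lemma A.2 with $A_1=G-aI$, $A_2=0$ and $W_j=(d_j-a)(1/\omega_j-1)+\varepsilon$. Its hypothesis holds because $D_j/(D_j+W_j)\le\omega_j$. Hence $A_1+W$ is PSD. Letting $\varepsilon\to0$ gives

$$x^TGx\ge\sum_jd_jx_j^2-\sum_j\frac{(d_j-a)x_j^2}{\omega_j}.$$

Optimizing over $\omega$ proves the lower bound. The upper bound follows in the same way with $A_1=bI-G$ and with $b-d_j$ in place of $d_j-a$. □

*D. Proof of Theorem 4.2*

Part (1) follows from Lemma 4.1, because $\Phi V$ embeds isometrically in $\mathbb R^2$.

For part (2), work on the $n$ coordinates of $T_u\cup T_v$. Let $M$ and $d$ satisfy (4.3), and write $q(z)=\|Mz\|_2^2$ and $D=\mathrm{diag}(d)$. Put $\varrho=\max\{1,n/k\}$, so that $b-2\delta\varrho>0$. The constant weights $1/\varrho$ give $L_{d,k}(z)\ge(b-2\delta\varrho)\|z\|_2^2$, so $q$ is positive definite. By Lemma A.1 with the same weights, every $G\in\mathcal G_k^n$ is positive definite.

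By (2.2), it suffices to find $G\in\mathcal G_k^n$ whose quadratic form on $V$ is a multiple of $q$. Suppose there is none.

*Step 1: Separation.* The restrictions to $V$ of the forms in $\mathcal G_k^n$ make up a compact convex set that misses the line $\mathbb Rq$. Some linear functional $\Lambda$ on quadratic forms on $V$ is therefore negative on this set and vanishes at $q$.

By Sylvester's law of inertia, $\Lambda(Q)=\epsilon_1Q(x)+\epsilon_2Q(y)$ for a basis $x,y$ of $V$ and some $\epsilon_1,\epsilon_2\in\{0,\pm1\}$. Since $\Lambda\ne0$ and $q$ is positive definite, we may take

$$\Lambda(Q)=Q(y)-Q(x).$$

This functional is unchanged when $(x,y)$ is replaced by

$$x_t=x\cosh t+y\sinh t,\qquad y_t=x\sinh t+y\cosh t.$$

*Step 2: Choice of basis.* Fix $\varepsilon>0$ and define the norms

$$\nu_1(z)=\Big\|\big(\sqrt{d_j-a+\varepsilon}\,z_j\big)_j\Big\|_{(k)},\qquad \nu_2(z)=\Big\|\big(\sqrt{b-d_j+\varepsilon}\,z_j\big)_j\Big\|_{(k)}.$$

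The function $\phi(t)=\frac12\nu_1(x_t)^2+\frac12\nu_2(y_t)^2$ is continuous and tends to infinity as $|t|\to\infty$. After renaming the basis, we may assume that its minimum is at $t=0$. Put $c_1=\nu_1(x)^2>0$ and $c_2=\nu_2(y)^2>0$. From (4.3),

$$0=q(y)-q(x)\le y^TDy-x^TDx+c_1+c_2. \tag{A.7}$$

Let $g_1$ range over the subdifferential of $\nu_1^2/2$ at $x$, and $g_2$ over that of $\nu_2^2/2$ at $y$. The right and left derivatives of $\phi$ at $0$ are the maximum and the minimum of $g_1^Ty+g_2^Tx$. The former is nonnegative and the latter is nonpositive. Subdifferentials are convex, so we can choose $g_1,g_2$ with

$$\zeta:=g_2^Tx=-g_1^Ty.$$

As subgradients of halved squared norms, they also satisfy

$$g_1^Tx=c_1,\qquad g_2^Ty=c_2,\qquad (g_i^Tz)^2\le c_i\,\nu_i(z)^2\quad\text{for all }z\in\mathbb R^n. \tag{A.8}$$

*Step 3: Construction of a matrix.* Write $l_i=g_i^Tz$ and $S=c_1c_2+\zeta^2$. Define a quadratic form on $\mathbb R^n$ by

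$$A(z)=\frac{c_1l_2^2-c_2l_1^2-2\zeta l_1l_2}{S}.$$

Substitution gives $A(x)=-c_1$ and $A(y)=c_2$. Moreover,

$$A(z)+\frac{l_1^2}{c_1}=\frac{(c_1l_2-\zeta l_1)^2}{c_1S}\ge0,\qquad \frac{l_2^2}{c_2}-A(z)=\frac{(c_2l_1+\zeta l_2)^2}{c_2S}\ge0.$$

With (A.8), this yields $-\nu_1(z)^2\le A(z)\le\nu_2(z)^2$.

Let $G_\varepsilon$ be the symmetric matrix of the form $z^TDz+A(z)$. The $k$-support norm is Euclidean on $k$-sparse vectors, so every such $z$ satisfies

$$(a-\varepsilon)\|z\|_2^2\le z^TG_\varepsilon z\le(b+\varepsilon)\|z\|_2^2.$$

By (A.7), $\Lambda(G_\varepsilon|_V)\ge0$. Since $k\ge2$, the entries of $G_\varepsilon$ stay bounded as $\varepsilon\to0$. Any limit point $G$ lies in $\mathcal G_k^n$ and has $\Lambda(G|_V)\ge0$. This contradicts Step 1. □

*E. Proof of Theorem 4.3*

For $\omega\in\Omega_{K-2}$, let $\rho_\omega$ be the maximum in (4.5). Since $\gamma\rho<1$, we can choose $\omega$ and $\varepsilon>0$ so that $w=2\delta(\rho_\omega-1)+\varepsilon<a$.

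Apply Lemma A.2 with $A_1=\Phi^T\Phi-aI$, $A_2=bI-\Phi^T\Phi$ and $W_j=2\delta(1/\omega_j-1)+\varepsilon$. Here $D_j=2\delta$ and $D_j/(D_j+W_j)\le\omega_j$. Every unit $x\in V$ has $x^TWx\le w$, so

$$a-s_1w\le\|\Phi x\|_2^2\le b+(1-s_1)w.$$

Proposition 1.1 applies with the constant

$$\frac{2\delta+w}{2+w-2s_1w}\le\frac{2\delta+w}{2-w}.$$

Letting $w$ decrease to $2\delta(\rho-1)$ gives (4.6). □

*F. Proof of Theorem 6.1*

Suppose $\gamma(s+t)<K$, and put $\beta=\min\{1,(K-\gamma t)/s\}$. Then $b-2\delta/\beta=1-\bar\delta$ and $a+2\delta/\beta=1+\bar\delta$.

Apply Lemma A.1 to the columns indexed by $T_I$ and by the support of $x$. Use the weight $\gamma$ on $T_I$ and the weight $\beta$ on the support of $x$; these weights sum to at most $K$. Since $b-2\delta/\gamma=0$, every $z$ supported on $T_I$ satisfies

$$\|\Phi(x+z)\|_2^2\ge(1-\bar\delta)\|x\|_2^2.$$

The minimum of the left side over $z$ is $\|P\Phi x\|_2^2$. Lemma A.1 also gives $\|P\Phi x\|_2^2\le\|\Phi x\|_2^2\le(1+\bar\delta)\|x\|_2^2$. This proves (6.1).

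If $\bar\delta=\delta$, the matrix $\Phi=\sqrt a\,I$ attains the lower bound. Otherwise use (A.6) on $s+t$ coordinates that include $T_I$. This matrix is positive definite because $\gamma(s+t)<K$. The Gram matrix of the $s$ projected columns is its Schur complement,

$$bI-\frac{2\delta}{K-\gamma t}\mathbf 1\mathbf 1^T,$$

whose least eigenvalue is $b-2\delta s/(K-\gamma t)=1-\bar\delta$.

Finally, suppose $\gamma(s+t)\ge K$. Then $b(I-\mathbf 1\mathbf 1^T/(s+t))$ is a PSD member of $\mathcal G_K^{s+t}$, and the $s+t$ columns that realize it sum to zero. Hence $P\Phi x=0$ when $x$ is the indicator vector of the $s$ coordinates outside $T_I$. □
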